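# A Short Proof for Pan-Private Heavy-Hitter Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dwork, Naor, Pitassi, Rothblum and Yekhanin gave a small-space streaming algorithm that estimates the fraction of users who appear at least $k$ times, and that protects each user against an intruder who reads the memory once. The estimate is accurate for some stream whose counts are within a factor $1+\rho$ of the true ones. We give a short, self-contained proof of this theorem by means of a different algorithm, which keeps one modular counter and one noisy bit per sampled user. We assume a single output, an input fixed in advance (for accuracy), and a universe at least as large as the sample. A variant removes the factor $1+\rho$, using a sample whose size grows as $\log^2 k$.

**Keywords:** Pan Privacy, Heavy Hitters, Randomized Response

## 1 Introduction

A clinic wishes to report the fraction of its patients who made at least $k$ visits. A table of visit counts would answer the question, but anyone who obtained the table would learn about individual patients. Dwork, Naor, Pitassi, Rothblum and Yekhanin [1] introduced *pan privacy* for such situations: the memory of the algorithm and its output must be differentially private together.

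The result they single out as their hardest is the estimator for the fraction of *$k$-heavy hitters*, the users who appear at least $k$ times [1, Theorem 4.1]. It assumes that no count exceeds $N$. It has privacy parameter $\varepsilon(1+(\log N)/\rho)$ and uses space $\mathrm{poly}(\log N,1/\varepsilon,1/\alpha,\log(1/\beta),1/\rho)$. With probability $1-\beta$, its answer is accurate for a stream whose counts are within a factor $1+\rho$ of the true ones.

Their algorithm estimates cropped means at a geometric sequence of thresholds and multiplies each user's count by a random real factor. It then recovers the mass between consecutive thresholds by a recursion, arranged so that errors of opposite sign cancel. The proceedings version explains this plan and omits the proof.

None of these steps is needed. Start a counter modulo $k$ at a random position, and give a bit a slight bias if that position is one of the first $w\approx\rho k/2$. When the counter wraps around, replace the bit by a fair one. A bias always survives $k-w$ appearances and never survives $k$. The average bit therefore measures the fraction of light users, with ambiguity only for counts between $k-w$ and $k$. The theorem permits exactly this ambiguity.

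**Results.** All our algorithms give one output and are $\varepsilon$-pan-private at the user level against one intrusion. Each samples $m$ users, so the universe must contain at least $m$ users. The error bounds hold with probability $1-\beta$ for any stream fixed in advance. No bound on the counts is assumed.

- *Heavy hitters* (Theorem 3.3). We obtain additive error $\alpha$ for a $(1+\rho)$-close stream, with $m=O(\log(3/\beta)/(\varepsilon\alpha\rho)^2)$. Each sampled user takes an identifier and $\lceil\log_2k\rceil+1$ bits. This gives the guarantees of [1, Theorem 4.1], with no loss in privacy from $N$ or $\rho$.
- *Density and cropped means* (Corollary 3.4). The guarantees of [1, Theorems 3.2 and 3.3] are the case $w=k$ of the same analysis.
- *Exact thresholds and incidence counts* (Theorem 4.3). Given $K$ in advance, we estimate within $\alpha$ the fraction of users with at least $k\le K$ appearances, or with exactly $t<K$, in the true stream. Here $m=O(\log^2(2K)\log(3/\beta)/(\varepsilon\alpha)^2)$. This gives the guarantee of [1, Theorem 5.1].

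The main proof is in Section 3, and its only outside ingredient is Hoeffding's inequality. Section 4 is an extension on which that proof does not depend. We do not revisit the impossibility results of [1].

### 1.1 Related Work

Our algorithm is closest to the cropped mean estimator of [1, Section 3.1]. From it we take the sample of users, the randomly started counter, the bit that is redrawn on wrapping around, and the noise added to the output. The last two rest on randomized response [2] and the Laplace mechanism [3]. Our change is to let the *initial* bias depend on the starting position.

The function that this bit encodes is a normalized difference of two cropped counts. Such differences are the inputs to the recursion in [1, Section 4]. We observe that a single one is already a valid answer, and that a single bit can hold it. We are not aware of an earlier proof along these lines.

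Mir, Muthukrishnan, Nikolov and Wright [4] combine the cropped mean estimator with hashing. They count heavy hitters defined relative to the stream length, under a different approximation guarantee. Digalakis, Karystinos and Garofalakis [5] refine the density estimator of [1]. Feldman, McMillan, Rothblum and Talwar [6] compute histograms of per-device counts under repeated intrusions on the devices, using public-key encryption.

The comparison in Section 4 samples one level of a binary hierarchy and tests equality with a random parity. This is a standard technique, used for locally private range queries by Cormode, Kulkarni and Srivastava [7].

## 2 Definitions

We use the model of [1], for algorithms with one output.

**Streams.** The universe of users is $X=\{1,\dots,|X|\}$. A stream $S$ is a sequence of users together with one special signal, at which the algorithm produces its output. Let $n_x$ be the number of appearances of $x$ before the signal, and let
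$$H_k(S)=\frac{|\{x\in X:n_x\ge k\}|}{|X|}.$$

**Definition 2.1.** Two streams, or two prefixes, are *$x$-adjacent* if they become identical when all appearances of the user $x$ are deleted.

**What the Intruder Sees.** Initialization, the processing of one element, and the production of the output are atomic steps. The intruder sees the output, and sees the whole memory at one moment between steps. Coins are tossed when needed and are not retained.

**Definition 2.2.** An algorithm is *$\varepsilon$-pan-private* if the following holds for every $x$, all $x$-adjacent streams $S=UV$ and $S'=U'V'$ whose prefixes $U,U'$ are also $x$-adjacent, and every event $E$:
$$\Pr[(\text{state after }U,\ \text{output on }S)\in E]\le e^{\varepsilon}\Pr[(\text{state after }U',\ \text{output on }S')\in E].$$
The intrusion may come before or after the output.

**Definition 2.3.** A stream with counts $n'_x$ is *$(1+\rho)$-close* to $S$ if $n_x/(1+\rho)\le n'_x\le(1+\rho)n_x$ for all $x$.

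**Notation and Tail Bounds.** Throughout, $\varepsilon,\alpha,\rho\in(0,1]$, $\beta\in(0,1)$, and $\gamma=\varepsilon/5$. A *bit of bias $\mu$* takes the values $\pm1$ with probabilities $(1\pm\mu)/2$, so its mean is $\mu$. A *fair* bit has bias $0$.

The distribution $\mathrm{Lap}(\lambda)$ has density $e^{-|z|/\lambda}/(2\lambda)$. A sample $Z$ from it satisfies $\Pr[|Z|\ge\tau]=e^{-\tau/\lambda}$.

Hoeffding's inequality [8, Theorem 2] states that if $T$ is a sum of $m$ independent variables, each confined to an interval of length $\Delta$, then
$$\Pr[\,|T-\mathbb E T|\ge\tau\,]\le2\exp\!\big(-2\tau^2/(m\Delta^2)\big).$$

**Remark 2.1.** The algorithms of [1] also sample $m$ distinct users, and so also need $|X|\ge m$. The bounds we compare with count a stored identifier as one unit of space. In bits, both their algorithms and ours use a further $m\lceil\log_2|X|\rceil$.

## 3 Estimating the Fraction of Heavy Hitters

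Fix integers $1\le w\le k$. Each sampled user has a *cell*, consisting of a counter and a bit, which changes only when that user appears. The cells will estimate the average over all users of
$$g(n)=\frac1w\,\big|\{s\in\{0,\dots,w-1\}:s+n\ge k\}\big|.$$
This function is $0$ for $n\le k-w$, is $1$ for $n\ge k$, and is linear in between.

We sample one user from each of $m$ blocks of $X$. The cells are then independent, so one tail bound covers both the sampling and the noisy bits. The algorithm is given in Figure 1.

> **Heavy Hitters Estimator** $(k,w,\varepsilon,\alpha,\beta)$
>
> Let $B=k/(\gamma w)$ and $m=\lceil72B^2\ln(3/\beta)/\alpha^2\rceil$. Assume $|X|\ge m$.
>
> **Init.** Split $X$ into intervals $X_1,\dots,X_m$ whose sizes differ by at most one, and let $p_j=|X_j|/|X|$. Independently for each $j$, pick $x_j\in X_j$ uniformly and create a cell $(c_j,b_j)$. The counter $c_j$ is uniform in $\{0,\dots,k-1\}$. The bit $b_j$ has bias $\gamma$ if $c_j<w$, and is fair otherwise.
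>
> **Processing.** When $x_j$ appears, set $c_j\leftarrow c_j+1 \bmod k$. If the new value is $0$, replace $b_j$ by a fresh fair bit.
>
> **Output.** The *reading* of cell $j$ is $Y_j=Bb_j$. Draw $Z\sim\mathrm{Lap}(8B/(\varepsilon m))$ and output $y=1-\sum_jp_jY_j+Z$.

*Figure 1: Heavy Hitters Estimator*

**Claim 3.1.** *Let $\sigma_n$ be the state of a cell after $n$ appearances of its user.*

*(a) For all $n,n'$ and every state $\sigma$, $\ \Pr[\sigma_n=\sigma]\le e^{\varepsilon/2}\Pr[\sigma_{n'}=\sigma]$.*

*(b) The expected reading of $\sigma_n$ is $1-g(n)$.*

*Proof of Claim 3.1.* Condition on the starting value $s$ of the counter. The counter now shows $s+n\bmod k$, and the bit has been replaced exactly when $s+n\ge k$. So the bit has bias $\gamma$ if $s<w$ and $s+n<k$, and is fair otherwise. Averaging over $s$ gives mean $(\gamma w/k)(1-g(n))$, which proves (b).

Each value of the counter arises from exactly one $s$. Hence, for every $n$, every state has probability between $(1-\gamma)/(2k)$ and $(1+\gamma)/(2k)$. Part (a) follows, because
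$$\frac{1+\gamma}{1-\gamma}=1+\frac{2\gamma}{1-\gamma}\le1+\frac\varepsilon2\le e^{\varepsilon/2}.\tag{1}$$
□

The next lemma passes from one cell to the whole table. We state it for an arbitrary cell so that Section 4 can reuse it.

**Lemma 3.2.** *Run Figure 1 with any finite-state cell that satisfies Claim 3.1(a), any $B\ge5/\varepsilon$, and any reading that maps the state of a cell into $[-B,B]$. Let $\mu(n)$ be the expected reading after $n$ appearances. Then the algorithm is $\varepsilon$-pan-private. For each fixed stream, with probability at least $1-\beta$, its output is within $2\alpha/3$ of*
$$1-\frac1{|X|}\sum_{x\in X}\mu(n_x).$$

*Proof of Lemma 3.2.* Since $|X|\ge m$, we have $p_j\le2/m$. So every term $p_jY_j$ lies in the interval $[-2B/m,\,2B/m]$, of length $\Delta=4B/m$.

**Privacy.** Consider two $x$-adjacent runs. Fix the sample and the coins of all cells not belonging to $x$. These cells then have the same contents in both runs, both at the intrusion and at the output. If $x$ is not sampled, the intruder's two views have the same distribution.

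Otherwise the view is determined by $(\sigma,y)$, where $\sigma$ is the state of $x$'s cell at the intrusion. By Claim 3.1(a), the probabilities of $\sigma$ in the two runs are within a factor $e^{\varepsilon/2}$.

The noise $Z$ is independent of all cells. So, given $\sigma$, the density of $y$ is an average of Laplace densities of scale $2\Delta/\varepsilon$, whose centers vary only through $x$'s term. These centers lie in one interval of length $\Delta$, the same in both runs. Any two such Laplace densities are pointwise within a factor $e^{\varepsilon/2}$, and hence so are any two averages of them.

The joint densities of $(\sigma,y)$ are therefore within a factor $e^\varepsilon$. Averaging over the choices we fixed preserves this bound.

**Utility.** The terms of $T=\sum_jp_jY_j$ are independent, and
$$\mathbb ET=\sum_j\frac{|X_j|}{|X|}\cdot\frac1{|X_j|}\sum_{x\in X_j}\mu(n_x)=\frac1{|X|}\sum_{x\in X}\mu(n_x).$$
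By Hoeffding's inequality and the choice of $m$,
$$\Pr[\,|T-\mathbb ET|\ge\alpha/3\,]\le2e^{-\alpha^2m/(72B^2)}\le2\beta/3.$$
Since $\varepsilon\ge5/B$ and $\alpha\le1$,
$$\Pr[\,|Z|\ge\alpha/3\,]=e^{-\alpha\varepsilon m/(24B)}\le e^{-\alpha^2m/(72B^2)}\le\beta/3.$$
A union bound completes the proof. □

**Theorem 3.3.** *Let $k\ge1$ and $w=\lceil\rho k/2\rceil$. Then the sample size in Figure 1 satisfies $m\le\lceil7200\ln(3/\beta)/(\varepsilon\alpha\rho)^2\rceil$. If $|X|\ge m$, the following hold.*

1. *The estimator is $\varepsilon$-pan-private.*
2. *For each fixed stream $S$ there is a $(1+\rho)$-close stream $S'$ such that the output is within $\alpha$ of $H_k(S')$ with probability at least $1-\beta$.*
3. *The table consists of $m$ identifiers and $m(\lceil\log_2k\rceil+1)$ bits.*

*Proof of Theorem 3.3.* We have $5/\varepsilon\le B\le10/(\varepsilon\rho)$, which gives the bound on $m$. The size of the table can be read from Figure 1. By Claim 3.1 and Lemma 3.2, the estimator is $\varepsilon$-pan-private. Moreover, with probability at least $1-\beta$ its output is within $2\alpha/3$ of $A/|X|$, where $A=\sum_xg(n_x)$.

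It remains to construct $S'$. Let $h$ be the number of users with $n_x\ge k$, and let $d$ be the number of *borderline* users, those with $k-w<n_x<k$. The shape of $g$ gives $h\le A\le h+d$. Form $S'$ by raising the counts of $\lfloor A\rfloor-h$ borderline users to $k$.

A borderline user satisfies
$$k-n_x\le w-1<\frac{\rho k}2\le\frac{\rho k}{1+\rho},$$
so $k<(1+\rho)n_x$. Thus $S'$ is $(1+\rho)$-close to $S$. Finally, $H_k(S')=\lfloor A\rfloor/|X|$ differs from $A/|X|$ by less than $1/|X|\le1/m\le\alpha/3$. □

**Remark 3.1.** If all counts are at most $N$, we may assume $k\le N$, since otherwise the answer is $0$. Then $S'$ also has counts at most $N$, and our privacy and space bounds are within those of [1, Theorem 4.1]. That theorem prints its accuracy as $\mathrm{poly}(1/\rho,1/\alpha)$, while the accompanying text aims for additive error $\alpha$, which is what we prove. Our proof concerns the algorithm above and says nothing about the behavior of the algorithm in [1, Figure 3].

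### 3.1 Density and Cropped Means

The *$t$-cropped mean* is $\frac1{|X|}\sum_x\min(n_x,t)$. For $t=1$ it is the *density* of the stream.

**Corollary 3.4.** *Let $t\ge1$, and suppose $|X|\ge m=\lceil1800\ln(3/\beta)/(\varepsilon\alpha)^2\rceil$. There is an $\varepsilon$-pan-private algorithm that, on each fixed stream, estimates the $t$-cropped mean within $\alpha t$ with probability at least $1-\beta$. It stores $m$ identifiers and $m(\lceil\log_2t\rceil+1)$ bits.*

*Proof.* Take $w=k=t$, so that $B=5/\varepsilon$ and $g(n)=\min(n,t)/t$. Output $ty$, and apply Claim 3.1 and Lemma 3.2. □

In this case Figure 1 is essentially the cropped mean estimator of [1], with the roles of the fair and biased bits exchanged.

## 4 Exact Thresholds and Incidence Counting

Taking $w=1$ in Figure 1 gives an exact threshold, but the sample size then grows as $k^2$. To reduce this to $\log^2k$, we let the bit hold a noisy fingerprint of the counter's starting value. At the end we compare the fingerprint with the current value.

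Fix $K\ge1$ and let $L=\lceil\log_2(3K)\rceil$. Write $u_0,\dots,u_{L-1}$ for the binary digits of $u\in\{0,\dots,2^L-1\}$, least significant first. A *seed* is a pair $(i,r)$, uniform in $\{0,\dots,L-1\}\times\{0,1\}^L$. It defines
$$\chi(u)=(-1)^{\sum_{\ell>i}r_\ell u_\ell},\qquad\varphi(u)=u_i\,\chi(u),\qquad\psi(v)=(1-v_i)\,\chi(v).$$

**Claim 4.1.** *For $0\le u,v<2^L$, the expectation of $\varphi(u)\psi(v)$ over the seed is $\mathbf 1[u>v]/L$.*

*Proof of Claim 4.1.* Fix $i$. The average of $\chi(u)\chi(v)$ over $r$ is $1$ if $u$ and $v$ agree in all digits above $i$, and is $0$ otherwise. So $i$ contributes $1$ when it is the highest position at which $u$ and $v$ differ and $u_i=1$, and contributes $0$ otherwise. There is one such position if $u>v$, and none if $u\le v$. □

The new cell is given in Figure 2. Each sampled user has an independent seed.

> **Exact Threshold Cell** $(K,\varepsilon)$
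>
> **Init.** Draw and store a seed. Draw $c$ uniformly from $\{0,\dots,2K-1\}$. Draw $b$ with bias $\gamma\psi(c)$ if $c\ge K$, and fair otherwise.
>
> **Processing.** When the user appears, set $c\leftarrow c-1\bmod2K$. If the new value is $2K-1$, replace $b$ by a fresh fair bit.
>
> **Output.** For a threshold $k\in\{0,\dots,K\}$, the reading is $Y^{(k)}=(2L/\gamma)\,b\,\varphi(c+k)$.

*Figure 2: Exact Threshold Cell*

The reading is well defined, since $c+k<3K\le2^L$.

**Claim 4.2.** *This cell satisfies Claim 3.1(a). After $n$ appearances, $\mathbb E\,Y^{(k)}=\mathbf 1[n<k]$ for every $k\in\{0,\dots,K\}$.*

*Proof of Claim 4.2.* For every $n$, the seed and the counter are jointly uniform. Given both, the bit has bias in $[-\gamma,\gamma]$. So (1) gives the first assertion.

Now condition on the starting value $s$. The bit has been replaced exactly when $n>s$. If $s<\max(K,n)$, the bit is therefore fair given the seed, and the reading has mean $0$. If $s\ge\max(K,n)$, then $c=s-n$ and the bit has bias $\gamma\psi(s)$. By Claim 4.1 the reading then has mean
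$$2\cdot\mathbf 1[s-n+k>s]=2\cdot\mathbf 1[n<k].$$
If $n\ge k$, the mean is $0$ for every $s$. If $n<k$, then $\max(K,n)=K$, so the mean is $2$ for half of the values of $s$ and $0$ for the rest. □

**Theorem 4.3.** *Let $B=20L/\varepsilon$ and $m=\lceil72B^2\ln(3/\beta)/\alpha^2\rceil$, and suppose $|X|\ge m$. There is an $\varepsilon$-pan-private algorithm that stores $m$ identifiers and $O(mL)$ bits, and answers one query supplied with the output signal. The query asks for either*

- *the fraction $H_k(S)$, for some $1\le k\le K$, or*
- *the fraction of users who appear exactly $t$ times, for some $0\le t<K$.*

*For each fixed stream and query, the error is at most $\alpha$ with probability at least $1-\beta$.*

*Proof of Theorem 4.3.* Run Figure 1 with the cell of Figure 2, which occupies $O(L)$ bits, and with the stated $B$. For the first kind of query, use the reading $Y^{(k)}$ and report $y$. For the second, use the reading $Y^{(t+1)}-Y^{(t)}$ and report $1-y$.

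Both readings are at most $4L/\gamma=B$ in absolute value. By Claim 4.2, their means are $\mathbf 1[n<k]$ and $\mathbf 1[n=t]$ respectively. Lemma 3.2 gives privacy and accuracy. □

Taking $K=N+1$ gives the guarantee of [1, Theorem 5.1] for any one $t\le N$, without hashing modulo primes or solving a linear program.
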